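# Outcome-Aware Spectral Features Save Dimensions, Not Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented spectral feature learning for instrumental variable regression appends the outcome, with weight $\delta$, to the conditional expectation operator. One learned feature can then represent a structural function for which outcome-agnostic learning needs $k$. We ask what this compression costs in data. For features learned from finite dictionaries in the usual sieve regime, with singular values $\lambda_i\asymp i^{-p}$ and $p>1/2$, we prove a lower bound that holds for every structural function, simultaneously over all weights and feature dimensions. Up to a parametric term, even oracle-tuned augmentation improves on tuned outcome-agnostic features by at most a constant factor. In the misaligned case that motivates the method, using $d$ features instead of $k$ multiplies the required sample size by $(k/d)^{2p-1}$, and this is sharp. With exact features, by contrast, the approximation error is monotone non-increasing in $\delta$.

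## 1. Introduction

In nonparametric instrumental variable (NPIV) regression, an outcome $Y$, a treatment $X$ and an instrument $Z$ satisfy
$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0.$$
The structural function therefore solves $\mathcal Th_0=r_0$, where $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$.

SpecIV (Sun et al., 2025) learns the top $d$ singular functions of $\mathcal T$ and passes them to two-stage least squares (2SLS). If $h_0$ is the $k$-th singular function, it needs $d\ge k$. AugSpecIV (Meunier et al., 2025b) uses the singular functions of $\mathcal T_\delta=[\mathcal T\mid\delta r_0]$ instead, and needs only $d=1$. The sampling term in its squared error bound is $1/(n\lambda_k^2)$, against $k/(n\lambda_k^2)$ for SpecIV.

That guarantee is conditional on the features having been learned accurately. But the added column is estimated from noisy outcomes, and $\delta$ amplifies the noise along with the signal. *Once this is accounted for, does augmentation save any data?*

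**Contributions.**

1. With exact features, we show that increasing $\delta$ never increases the approximation error, and we bound the possible gain (Theorem 4.1).
2. With learned features, we prove a lower bound for every $h_0$, uniform in $d$ and $\delta$ (Theorem 5.1). Hence SpecIV matches AugSpecIV on the same data, however the latter is tuned (Corollary 5.2).
3. When $h_0$ is the $k$-th singular function, we show that the best squared error with $d\le k$ features has order $\min\{1,\,d\lambda_d^2/(n\lambda_k^4)\}$ (Theorem 5.3).
4. We give two examples that delimit these results. A different use of the outcome can gain a factor $k$. So can augmentation itself, when the number of instruments is proportional to $n$.

**Paper Organization.** Section 2 discusses earlier work and Section 3 defines the estimators. Section 4 treats exact features, Section 5 treats learned features, and Section 6 gives the examples. The appendix contains the proofs.

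## 2. Related Work

**Spectral features for NPIV.** Meunier et al. (2025a,b) give upper bounds in terms of the optimality gap of feature learning. The second paper also shows that the projection of $r_0$ on the instrument features grows with $\delta$. Theorem 4.1 concerns the treatment features, which determine the error. Our upper bound for SpecIV is a standard sieve argument (Blundell et al., 2007; Chen and Christensen, 2018), included for comparison.

**Appending the response.** At the population level, AugSpecIV is truncated total least squares (Fierro et al., 1997) with a scaled right-hand side (Paige and Strakoš, 2002). Principal covariates regression (de Jong and Kiers, 1992) uses the same augmented matrix. Fierro et al. write the solution as a data-dependent spectral filter. The first part of Lemma A.1 is a formula of that kind, based on the rank-one eigenvector formula (Bunch et al., 1978). The new step is its second part, which controls the filter after refitting.

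**Instance-wise comparisons.** Dhillon et al. (2013) show that principal component regression matches ridge regression up to a constant on every instance. Kim et al. (2026) extend this to all fixed monotone shrinkage filters under Gaussian design. We borrow this form of comparison. Their results do not cover AugSpecIV, whose filter depends on the outcomes, need not be monotone or bounded by one, and is refitted on a second sample.

## 3. Preliminaries

**Dictionaries.** Let $e=(e_1,\dots,e_N)$ and $f=(f_1,\dots,f_L)$ be orthonormal in $L_2(X)$ and $L_2(Z)$, with $N\le L$. The estimators depend only on their spans. The matrix $T=\mathbb E[f(Z)e(X)^\top]$ is unknown. We write $(\lambda_i,u_i,v_i)$ for the singular system of $\mathcal T$ in Section 4, and for that of $T$ in Sections 5 and 6. Norms are Euclidean, $L_2$ or operator norms.

**Feature learning.** We have two independent i.i.d. samples of size $n$, with empirical means $\hat{\mathbb E}$ and $\hat{\mathbb E}'$. On the first, we minimize the plug-in augmented loss
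$$\operatorname{Tr}\big(\hat{\mathbb E}[\varphi\varphi^\top]\,\hat{\mathbb E}[\psi\psi^\top]\big)-2\hat{\mathbb E}[\varphi^\top\psi]-2\delta\,\hat{\mathbb E}[Y\psi]^\top\omega+\omega^\top\hat{\mathbb E}[\psi\psi^\top]\,\omega \tag{1}$$
over $\varphi\in\operatorname{span}(e)^d$, $\psi\in\operatorname{span}(f)^d$ and $\omega\in\mathbb R^d$.

**2SLS.** The estimator $\hat h_{d,\delta}\in\operatorname{span}(\varphi)$ solves $\hat{\mathbb E}'[(Y-\hat h_{d,\delta}(X))\psi(Z)]=0$. SpecIV is the case $\delta=0$. Our lower bounds hold for every minimizer of (1) and every solution of these equations.

## 4. Augmentation with Exact Features

Let $\mathcal T$ be compact, of rank at least $d$, and let $h_0=\sum_ih_iv_i\neq0$. Call $\delta\ge0$ *admissible* if the $d$-th and $(d+1)$-th singular values of $\mathcal T_\delta$ differ. Let $P$ project onto its top $d$ left singular functions.

The treatment features span $\mathcal T^*\operatorname{ran}P$. The moment equations $P\mathcal T(h-h_0)=0$ say that population 2SLS is the orthogonal projection of $h_0$ onto this space. Let $E_d(\delta)$ be its $L_2$ error, and put
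$$F(t)=\sum_i\frac{\lambda_i^2h_i^2}{\lambda_i^2+t},\qquad \vartheta_d=\frac{\|h_0\|^2}{F(\lambda_d^2)}-1 .$$

**Theorem 4.1.** *Over admissible $\delta$:*

*(a) $E_d(\delta)$ is non-increasing.*

*(b) For every $\eta\in(0,1)$,*
$$E_d(\delta)\ \ge\ \Big(1-\frac{2\vartheta_d}{\eta}\Big)\Big(\sum_{i:\,\lambda_i^2\le(1-\eta)\lambda_d^2}h_i^2\Big)^{1/2}.$$

By (a), the population alignment criterion for selecting $\delta$ never prefers a smaller weight.

By (b), large gains occur only before the top $d$ singular functions capture most of $h_0$. For fixed $h_0$ and infinite rank we have $\vartheta_d\to0$. Taking $\eta=\sqrt{\vartheta_d}$ shows that augmentation is then worth at most a $1-o(1)$ factor in the spectral cutoff.

## 5. Analysis

Fix $p>1/2$, $\kappa\ge1$ and a failure probability $\tau\in(0,1)$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(p,\kappa,\tau)$. Let $g$ be the component of $h_0$ orthogonal to $\operatorname{span}(e)$.

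**Assumption 1 (Dictionaries).** Almost surely $\|e(X)\|^2,\|f(Z)\|^2\le\kappa L$. For $i\le N$, $\kappa^{-1}i^{-p}\le\lambda_i\le\kappa i^{-p}$. Moreover, $\|\mathbb E[g(X)f(Z)]\|\le\kappa\lambda_N\|g\|$.

The range $p>1/2$ is the Hilbert–Schmidt range. The last inequality is the usual sieve stability condition. It holds for every $h_0$ when the dictionaries span leading singular functions of $\mathcal T$.

**Assumption 2 (Noise).** For some $\sigma>0$, almost surely $\mathbb E[U^4\mid X,Z]\le\sigma^4$ and $\operatorname{Var}(U\mid X,Z)\ge\sigma^2/\kappa$.

**Assumption 3 (Sample size).** $n\ge C_0L^2N^{2p-1}\log(2L)$ for a sufficiently large constant $C_0$.

For $L\asymp N$, this is the standard requirement that $\lambda_N^{-1}\sqrt{N\log N/n}$ be small. We assume no eigengap, and no smoothness or norm bound on $h_0$.

Let $B_k$ be the distance from $h_0$ to the span of the $k$ treatment features learned by SpecIV, and let $V_k=\sigma^2k/(n\lambda_k^2)$.

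**Theorem 5.1.** *Under Assumptions 1–3, with probability at least $1-\tau$, simultaneously for all $1\le d\le k\le N$ and all $\delta\ge0$,*
$$\|\hat h_{d,\delta}-h_0\|^2+\frac{\sigma^2}{n}\ \gtrsim\ V_d+\min\Big\{B_k^2,\ \frac{\lambda_d^4}{\lambda_k^4}\,V_d\Big\}, \tag{2}$$
$$\|\hat h_{k,0}-h_0\|^2\ \lesssim\ B_k^2+V_k. \tag{3}$$

Thus AugSpecIV either misses the signal beyond index $k$, or amplifies the noise near index $d$ by $(\lambda_d/\lambda_k)^2$. Since $d\lambda_d^2\gtrsim k\lambda_k^2$, the second option costs at least as much as using $k$ outcome-agnostic features.

**Corollary 5.2.** *On the same event,*
$$\min_{k\le N}\|\hat h_{k,0}-h_0\|^2\ \lesssim\ \inf_{d\le N,\ \delta\ge0}\|\hat h_{d,\delta}-h_0\|^2+\frac{\sigma^2}{n}.$$

The infimum is taken after both samples are drawn. It covers every rule for selecting $(d,\delta)$, including an oracle that knows $h_0$.

**Learning in the "bad" scenario.** Meunier et al. (2025b) use this name for a structural function concentrated on a deep singular direction. There the lower bound is attained.

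**Theorem 5.3.** *Let Assumptions 1–3 hold with $\sigma=1$. Let $h_0=v_k^\top e$ with $k_0\le k\le N$, where $k_0$ is a constant.*

*(a) With probability at least $1-\tau$, for all $d\le k$,*
$$\inf_{\delta\ge0}\|\hat h_{d,\delta}-h_0\|^2\ \gtrsim\ \min\Big\{1,\ \frac{d\lambda_d^2}{n\lambda_k^4}\Big\}.$$

*(b) Suppose also that $L=N\le\kappa k$ and $\mathbb E[Y^2\mid Z]\le\kappa$. For each $d\le k$ and each $\delta\ge\sqrt n$, with probability at least $1-\tau$, $\|\hat h_{d,\delta}-h_0\|^2$ is at most a constant times the same quantity.*

This quantity has order $\min\{1,(k/d)^{2p-1}V_k\}$. In particular, take $L\asymp N\asymp k$ and $k^{2p+1}\log k\ll n\ll k^{4p}$. Then SpecIV with $k$ features is consistent, while single-feature AugSpecIV is inconsistent for every choice of $\delta$. This agrees with the conditional guarantee of Meunier et al. (2025b): the extra cost lies in their optimality gap.

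## 6. Examples

**Another use of the outcome can save samples.** Among the $N$ singular pairs learned by SpecIV, keep the one whose instrument feature has the largest empirical inner product with $Y$ in absolute value. Let $\hat h_{\rm sel}$ be 2SLS with this pair. This is coordinate selection in the spirit of Donoho and Johnstone (1994).

**Proposition 6.1.** *Fix the law of $(X,Z,U)$ and dictionaries satisfying Assumptions 1–2, with $k_0\le k\le N\le L\le\kappa k$ and $\lambda_k$ simple. Let $h_0=\theta v_k^\top e$, where $\theta^2=C_1V_k$ for a large constant $C_1$. For all large $n$, with probability at least $1-\tau$,*
$$\inf_{d,\delta}\|\hat h_{d,\delta}-h_0\|^2\gtrsim V_k,\qquad \|\hat h_{\rm sel}-h_0\|^2\lesssim V_k/k .$$

**Assumption 3 cannot be dropped.** Fix $N=k$, and let $L=n/2$, $\lambda_i=i^{-p}/2$ and $\Lambda=\operatorname{diag}(\lambda_i)_{i\le k}$. With independent standard Gaussians $Z\in\mathbb R^L$, $W\in\mathbb R^k$ and $U\in\mathbb R$, set
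$$X=\Lambda Z_{1:k}+(I-\Lambda^2)^{1/2}W,\qquad Y=X_k+U,$$
and use linear dictionaries. Conditioning on $\|X\|^2,\|Z\|^2\le2L$ is an exponentially small change, after which Assumptions 1–2 hold.

**Proposition 6.2.** *In this model, for all large even $n$, with probability at least $1-\tau$,*
$$\min_d\|\hat h_{d,0}-h_0\|^2\gtrsim\frac{k}{n\lambda_k^4},\qquad \inf_\delta\|\hat h_{1,\delta}-h_0\|^2\lesssim\frac1{n\lambda_k^4}.$$

The gain here comes from overfitting. With so many instruments, the learned treatment feature is pulled toward the ordinary regression of $Y$ on $X$, which is correct because this example has no confounding.

## 7. Conclusion

In the sieve regime, the outcome column can reduce the number of features, but it cannot improve the order of the optimally tuned error beyond a parametric term. For a deep singular function, the reduction costs a sharp factor $(k/d)^{2p-1}$ in data.

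Our results concern rank-one augmentation, polynomial decay and exact minimization over linear dictionaries. They do not cover trained neural networks. The experiments of Meunier et al. (2025b) mainly compare the methods at equal $d$, where Theorem 4.1(a) supports augmentation.

## A. Technical Tools

Let $A$ be compact, of rank at least $d$, and let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $AA^*$. A subscript $i$ on a vector denotes a coordinate in the singular bases of $A$. A set of indices as a subscript denotes the corresponding projection.

Let $r=Ah+\zeta$ and $M=AA^*+\delta^2r\otimes r$. Let $(s_l,\psi_l)$ be orthonormal eigenpairs of $M$ in decreasing order. By interlacing, $s_{d+1}\le a_d\le s_d$. Let $P$ project onto $\operatorname{span}(\psi_1,\dots,\psi_d)$, and let $\Pi$ project onto $A^*\operatorname{ran}P$. Put $\rho_l=\langle\psi_l,r\rangle$ and $z_l=\langle\psi_l,\zeta\rangle$.

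The first lemma shows that, below the cutoff, the best approximation $\Pi h$ rescales all coordinates of $A^*r$ by comparable factors.

**Lemma A.1.** *Write $\Pi h=A^*\psi$ with $\psi\in\operatorname{ran}P$, and let $\alpha=1+\delta^2\langle r,\psi\rangle$. Then $\psi=\sum_{l\le d}s_l^{-1}(\alpha\rho_l-z_l)\psi_l$. Whenever $a_i<a_d$,*
$$(\Pi h)_i=q_i\sqrt{a_i}\,r_i,\qquad q_i=\delta^2\sum_{l\le d}\frac{\rho_l(\alpha\rho_l-z_l)}{s_l(s_l-a_i)}. \tag{4}$$
*If $J=\{i:a_i\le a_d/2\}$ and $r_J\ne0$, then*
$$\sup_{i\in J}|q_i|\le2\inf_{i\in J}|q_i|+\frac{6\|\zeta\|}{a_d\|r_J\|}. \tag{5}$$

*Proof.* For $l\le d$, the normal equations give $\langle\psi_l,AA^*\psi\rangle=\langle\psi_l,Ah\rangle=\rho_l-z_l$. Substituting $AA^*=M-\delta^2r\otimes r$ gives the formula for $\psi$. The eigenvector equation gives $(\psi_l)_i=\delta^2\rho_lr_i/(s_l-a_i)$, and (4) follows.

The same identity gives $|\langle\psi_l,r_J\rangle|\ge\delta^2|\rho_l|\,\|r_J\|^2/s_l$. By Bessel's inequality,
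$$\sum_{l\le d}(\delta^2\rho_l/s_l)^2\le\|r_J\|^{-2}.$$
For $i\in J$ we have $s_l-a_i\in[s_l/2,s_l]$. By Cauchy–Schwarz, the part of $q_i$ involving the $z_l$ is at most $2\|\zeta\|/(a_d\|r_J\|)$ in absolute value. The other part is $\alpha$ times a sum of nonnegative terms, each varying by a factor at most $2$ over $J$. The triangle inequality gives (5). ∎

The second lemma bounds the retained noise from below, uniformly in $\delta$. Let $w_t$ be the unit vector along $(AA^*+t)^{-1}r$, or zero if $r=0$.

**Lemma A.2.** *For every vector $x$, every $a>0$ and every $b\ge a_d$,*
$$a\sum_{l\le d}\frac{\langle\psi_l,x\rangle^2}{s_l}\ge\sum_i\frac{a\,a_ix_i^2}{(a_i+a)(a_i+2a)}-\langle w_{2a},x\rangle^2-\frac ba\Big(\sum_i\frac{a_ix_i^2}{a_i+b}+\langle w_b,x\rangle^2\Big).$$

*Proof.* Let
$$\chi(s)=\frac s{s+a}-\frac s{s+2a}-\frac ba\cdot\frac s{s+b}.$$
The first two terms together equal $as/((s+a)(s+2a))\le\min\{a/s,\,s/(2a)\}$. So $\chi(s)\le a/s$ for all $s>0$, and $\chi(s)\le0$ for $0\le s\le b$. Since $s_{d+1}\le b$, the left side of the claim is at least $\langle x,\chi(M)x\rangle$.

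By the Sherman–Morrison formula,
$$M(M+t)^{-1}=AA^*(AA^*+t)^{-1}+c_t\,w_t\otimes w_t$$
with $c_t\ge0$. Also $c_t\le1$, since both operators lie between $0$ and $I$. Apply this at $t=a,2a,b$. ∎

## B. Proof of Theorem 4.1

Apply Lemma A.1 with $A=\mathcal T$, $h=h_0$ and $\zeta=0$. Then $M\psi=\alpha Pr$ and $\alpha=1+\delta^2\|\Pi h\|^2$.

**(a)** At an admissible $\delta$, $P$ is norm-continuous in $(A,h)$. Also $A^*$ is injective on $\operatorname{ran}P\subset\operatorname{ran}A$. Hence $E_d(\delta)$ is continuous in $(A,h)$.

To compare two admissible weights, we may therefore assume that $A$ has finite rank, distinct positive singular values, and all $h_i\neq0$. Interlacing is then strict for $\delta>0$. So every weight is admissible, and $P$ and $\psi$ are smooth in $\delta^2$.

Let a dot denote differentiation in $\delta^2$. We have
$$\|\Pi h\|^2=2\langle\psi,r\rangle-\|A^*\psi\|^2,\qquad r-AA^*\psi=\alpha(I-P)r,\qquad (I-P)\dot\psi=\dot P\psi .$$
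First-order perturbation gives $\dot P\psi_l=\sum_{m>d}\rho_l\rho_m\psi_m/(s_l-s_m)$ for $l\le d$. Therefore
$$\frac{\mathrm d\,\|\Pi h\|^2}{\mathrm d(\delta^2)}=2\alpha\langle(I-P)r,\dot P\psi\rangle=2\alpha^2\sum_{l\le d<m}\frac{\rho_l^2\rho_m^2}{s_l(s_l-s_m)}\ge0 .$$

**(b)** Put $\mu(t)=\langle r,(M+t)^{-1}r\rangle$. By Sherman–Morrison, $\mu(t)=F(t)/(1+\delta^2F(t))$, and $F(0+)=\|h\|^2$.

If $a_i\le(1-\eta)a_d$ and $l\le d$, then $s_l-a_i\ge\eta(s_l+a_d)/2$. Using (4) and $\alpha\le1+\delta^2\|h\|^2$,
$$0\le a_iq_i\le\frac{2\alpha\delta^2}\eta\big(\mu(0+)-\mu(a_d)\big)\le\frac2\eta\cdot\frac{\delta^2(\|h\|^2-F(a_d))}{1+\delta^2F(a_d)}\le\frac{2\vartheta_d}\eta .$$
Since $(h-\Pi h)_i=(1-a_iq_i)h_i$, the claim follows. ∎

## C. Statistical Analysis

### C.1 Coordinates

Let $G_X=\hat{\mathbb E}[ee^\top]$, $G_Z=\hat{\mathbb E}[ff^\top]$ and $S=\hat{\mathbb E}[fe^\top]$. Whiten the dictionaries as $\bar e=G_X^{-1/2}e$ and $\bar f=G_Z^{-1/2}f$, and write $h_0=h^\top\bar e+g$. Define
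$$\hat T=\hat{\mathbb E}[\bar f\bar e^\top],\qquad \hat r=\hat{\mathbb E}[Y\bar f],\qquad x=\hat{\mathbb E}[U\bar f],\qquad y=\hat{\mathbb E}[g\bar f].$$
Then $\zeta:=\hat r-\hat Th=x+y$. Define $T',x',y',\zeta'$ in the same way from $\hat{\mathbb E}'$, keeping the same $\bar e$ and $\bar f$.

We use Appendix A with $A=\hat T$ and $r=\hat r$. Fix an SVD of $\hat T$, which also breaks ties for SpecIV. Denote its singular values by $\hat\lambda_i$, with $\hat\lambda_i=0$ for $N<i\le L$. Left singular bases are completed to bases of $\mathbb R^L$.

For $\varphi=\Phi^\top\bar e$ and $\psi=\Psi^\top\bar f$, the loss (1) equals $\|[\hat T\mid\delta\hat r]-\Psi[\Phi^\top\mid\omega]\|_{\rm HS}^2$ up to a constant. By Eckart–Young, $\operatorname{ran}\Psi=\operatorname{ran}P$ and $\operatorname{ran}\Phi=\operatorname{ran}\Pi$. Thus $\hat h_{d,\delta}=\hat\beta^\top\bar e$, where
$$\hat\beta\in\operatorname{ran}\Pi,\qquad PT'(\hat\beta-h)=P\zeta'. \tag{6}$$

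Put $\nu=\sigma/\sqrt n$ and $\nu_j=\nu j^{p+1/2}$, so that $\nu_j^2\asymp V_j$. Let $I_j=\{j+1,\dots,2j\}$. "Dyadic" means a power of two.

### C.2 Auxiliary results

**Lemma C.1.** *There is a constant $j_0$ such that, with probability at least $1-\tau$, all of the following hold.*

- **(E1)** *The matrices $G_X^{-1/2}-I$, $G_Z^{-1/2}-I$, $S-T$, $\hat T-T$ and $T'-T$ have norm at most $\epsilon:=\frac18\lambda_N\sqrt{N/L}$.*
- **(E2)** *$\|y\|+\|y'\|\lesssim\lambda_N\|g\|$.*
- **(E3)** *For all $m\le L$, $\sum_{i\le m}\langle\hat{\mathbb E}[Uf],u_i\rangle^2\lesssim\nu^2m$ and $\|x'_{\le m}\|^2\lesssim\nu^2m$.*
- **(E4)** *For dyadic $j\in[j_0,L/2]$, $\|\hat r_{I_j}\|^2\gtrsim\nu^2j$ and $\|x'_{I_j}\|^2\gtrsim\nu^2j$.*
- **(E5)** *For dyadic $j\le N$ and $t\in\{\hat\lambda_j^2,2\hat\lambda_j^2\}$, $\langle w_t,x'\rangle^2\lesssim\nu^2\sqrt j$.*

*Proof.* We use matrix Bernstein (Tropp, 2015) in the following form. Consider $n$ i.i.d. centered $d_1\times d_2$ matrices of norm at most $R$, whose left and right second moments have norm at most $v$. With probability at least $1-(d_1+d_2)\exp(-\ell)$, their average has norm at most $\sqrt{2v\ell/n}+2R\ell/(3n)$.

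For the unwhitened moment matrices, $R,v\lesssim L$. Their errors are therefore $\lesssim\sqrt{L\log(2L)/n}\lesssim C_0^{-1/2}\epsilon$. Since $\|T\|\le1$, (E1) follows for large $C_0$.

The vector $\hat{\mathbb E}[gf]$ has mean of norm at most $\kappa\lambda_N\|g\|$. Its total variance is at most $\kappa L\|g\|^2/n\lesssim\lambda_N^2\|g\|^2$. The same holds for $\hat{\mathbb E}'[gf]$, so Markov's inequality gives (E2).

For (E3) and (E4), let $\xi_1,\dots,\xi_n$ be independent centered vectors with average $\bar\xi$ and average covariance $\Sigma$. Separating diagonal and off-diagonal terms gives
$$\mathbb E\|\bar\xi\|^2=\frac{\operatorname{Tr}\Sigma}n,\qquad \operatorname{Var}\|\bar\xi\|^2\le\frac{2\operatorname{Tr}\Sigma^2}{n^2}+\frac1{n^4}\sum_l\mathbb E\|\xi_l\|^4 .$$
For a projection $Q$ of rank $m$, apply this to three families:

1. $U\,Qf(Z)$ in the first sample;
2. $U\,Q\bar f(Z)$ in the second sample, given the first;
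3. $(U-\mathbb E[U\mid X,Z])\,Q\bar f(Z)$ in the first sample, given its design $(X_l,Z_l)_{l\le n}$.

In the last two cases we work on the design event $\|G_Z^{-1/2}-I\|\le1/8$. In all three, Assumptions 1–2 give $\Sigma\asymp\sigma^2Q$ and an average fourth moment $\lesssim\sigma^4Lm$. As $L\le n$, $\|\bar\xi\|^2$ has mean $\asymp\nu^2m$ and variance $\lesssim\nu^4m$.

By Chebyshev's inequality, it exceeds its mean by $t\nu^2m$ with probability $\lesssim1/(t^2m)$. It falls below half its mean with probability $\lesssim1/m$. These bounds are summable over dyadic ranks and $m=L$. Taking $t$ and $j_0$ large gives (E3) and the second half of (E4).

For the first half of (E4), use the third family. Let $Q$ project onto the vectors supported on $I_j$ and orthogonal to $\mathbb E[\hat r\mid\text{design}]$. This projection is a function of the design and has rank at least $j-1$. Moreover $\|\hat r_{I_j}\|\ge\|Q\hat r\|=\|\bar\xi\|$.

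Finally, given the first sample, $\mathbb E\langle w_t,x'\rangle^2\lesssim\nu^2$. Markov's inequality gives (E5), since $j^{-1/2}$ is summable over dyadic $j$. ∎

From now on we work on this event. By (E1), $\hat\lambda_i\asymp i^{-p}$ for $i\le N$, and $\|T'-\hat T\|\le\hat\lambda_N/2$. Also
$$\|\beta^\top\bar e-h_0\|\asymp\|\beta-h\|+\|g\|,\qquad B_k\asymp\|h_{>k}\|+\|g\| .$$

Confounding makes $x$ dependent on the singular vectors of $\hat T$. The next lemma transfers bounds from the population basis.

**Lemma C.2.** *For $\xi\in\mathbb R^L$ and $j\le N$, put*
$$\|\xi\|_{(j)}^2=\sum_{i\le j}i^{2p}\langle\xi,u_i\rangle^2+j^{4p}\sum_{j<i\le N}i^{-2p}\langle\xi,u_i\rangle^2+\frac{j^{2p+1}}L\|\xi\|^2 .$$
*Then $\tilde\xi=G_Z^{-1/2}\xi$ satisfies $\|\hat T^\dagger\tilde\xi_{\le j}\|+j^{2p}\|\hat T^\top\tilde\xi_{>j}\|\lesssim\|\xi\|_{(j)}$. In particular,*
$$\|\hat T^\dagger\zeta_{\le j}\|+j^{2p}\|\hat T^\top\zeta_{>j}\|\lesssim\nu_j+\|g\|. \tag{7}$$

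*Proof.* Let $a=j^{-2p}$ and $R=(\hat T^\top\hat T+a)^{-1}\hat T^\top$. Comparing coordinates, the quantity to be bounded is $\lesssim\|R\tilde\xi\|$.

Write $\xi=Tb+\xi^\circ$, with $b\in\operatorname{span}(v_1,\dots,v_j)$ and $\xi^\circ\perp u_1,\dots,u_j$. Then
$$\tilde\xi=\hat Tb+(T-\hat T)b+\xi^\circ+(G_Z^{-1/2}-I)\xi .$$
We have $\|R\hat T\|\le1$, $\|R\|\le a^{-1/2}$ and $\epsilon\lesssim\sqrt a\le1$. Hence
$$\|R\tilde\xi\|\lesssim\|b\|+a^{-1}\big(\|T^\top\xi^\circ\|+\epsilon\|\xi\|\big).$$
Since $\epsilon\lesssim N^{1/2-p}/\sqrt L\le j^{1/2-p}/\sqrt L$, this is $\lesssim\|\xi\|_{(j)}$.

For $\xi=\hat{\mathbb E}[Uf]$, summing (E3) over dyadic blocks gives $\|\xi\|_{(j)}\lesssim\nu_j$, because $p>1/2$. By (E2), the contribution of $y$ to (7) is $\lesssim\|g\|$. ∎

**Lemma C.3.** *Let $P$ be any rank-$d$ orthogonal projection, and let $\Pi$ project onto $\hat T^\top\operatorname{ran}P$. Suppose that the $d$-th singular value $c$ of $P\hat T$ is at least $\hat\lambda_N$. Then (6) has a unique solution, and*
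$$\|\hat\beta-h\|\le2\|(I-\Pi)h\|+2\|P\zeta'\|/c .$$

*Proof.* For $\beta\in\operatorname{ran}\Pi$ we have $\|PT'\beta\|\ge c\|\beta\|/2$. Since $P\hat T(I-\Pi)=0$,
$$PT'(\hat\beta-\Pi h)=P(T'-\hat T)(I-\Pi)h+P\zeta'.$$
Now use $\|T'-\hat T\|\le c/2$. ∎

### C.3 Proof of Theorem 5.1

Inequality (3) follows from Lemma C.3 with $c=\hat\lambda_k$, together with (E2) and (E3).

For (2), let $\Delta=\|\hat h_{d,\delta}-h_0\|+\nu$. Then
$$\|(I-\Pi)h\|+\|g\|\le\|\hat\beta-h\|+\|g\|\lesssim\Delta .$$
Put $\Theta=\nu_d(k/d)^{2p}$, and note that $\Theta\ge\nu_k$. We must show that $\Delta\gtrsim\nu_d$ and $\Delta\gtrsim\min\{B_k,\Theta\}$.

**Step 1: second-stage noise.** Let $H=\sum_{l\le d}s_l^{-1/2}\psi_l\psi_l^\top$. Then $\|H\|\le1/\hat\lambda_d$. Also $\|H\hat T\|\le1$, because $\hat T\hat T^\top\preceq M$. By (6), $\|H\zeta'\|\le2\|\hat\beta-h\|$. With (E2), this gives $\|Hx'\|\lesssim\Delta$.

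Let $K\ge2$ and $j\ge j_0$ be dyadic, with $Kj\le d<2Kj$. Apply Lemma A.2 to $x'$ with $a=\hat\lambda_j^2$ and $b=\hat\lambda_{Kj}^2$.

- The first sum is $\gtrsim\nu^2j$, by (E4) on $I_j$.
- The second sum is $\lesssim\nu^2Kj$, by (E3) summed over dyadic blocks.
- The ratio $b/a$ is $\lesssim K^{-2p}$.

With (E5), we obtain constants $c,C$ independent of $K$ such that
$$\hat\lambda_j^2\|Hx'\|^2\ge\nu^2j\,\big(c-Cj^{-1/2}-CK^{1-2p}\big).$$
Fix $K$ so large that $CK^{1-2p}\le c/4$. Once $d$ exceeds a constant, such a $j$ exists and the bracket is at least $c/2$. Hence $\Delta\gtrsim\nu_j\asymp\nu_d$. For smaller $d$, $\Delta\ge\nu\gtrsim\nu_d$.

**Step 2: noise just below the cutoff limits the amplification.** Fix a constant $K'\ge j_0$ such that every index $i>K'd$ lies in $J=\{i:\hat\lambda_i^2\le\hat\lambda_d^2/2\}$. If $k<4K'd$, then $\Theta\lesssim\nu_d\lesssim\Delta$ and we are done.

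Otherwise take a dyadic $j\in[K'd,2K'd)$ and put $\mathcal I=I_j$. Then $\mathcal I\subset J\cap[1,N]$. By (4) and $h_i=(\hat r_i-\zeta_i)/\hat\lambda_i$,
$$\min_{i\in J}|q_i|\;\hat\lambda_{2j}\|\hat r_{\mathcal I}\|\le\|(\Pi h)_{\mathcal I}\|\le\|(I-\Pi)h\|+\frac{\|\hat r_{\mathcal I}\|}{\hat\lambda_{2j}}+\|\hat T^\dagger\zeta_{\le2j}\| .$$
The first and third terms on the right are $\lesssim\Delta$, by (7) and Step 1. By (E4), $\|\hat r_{\mathcal I}\|\gtrsim\nu\sqrt d$. Therefore
$$\min_{i\in J}|q_i|\lesssim d^{2p}(1+\Delta/\nu_d)\lesssim d^{2p}\Delta/\nu_d .$$

The last dyadic block contained in $[1,L]$ also lies in $J$, so $\|\hat r_J\|\gtrsim\nu\sqrt L$. By (E2) and (E3), $\|\zeta\|\lesssim\nu\sqrt L+\lambda_N\|g\|$. Hence $\|\zeta\|/\|\hat r_J\|\lesssim1+\|g\|/\nu_N\lesssim\Delta/\nu_d$. Now (5) gives
$$\max_{i\in J}|q_i|\lesssim d^{2p}\Delta/\nu_d=k^{2p}\Delta/\Theta. \tag{8}$$

**Step 3: the signal beyond index $k$.** For $k<i\le N$, (4) reads $(\Pi h)_i=q_i(\hat\lambda_i^2h_i+\hat\lambda_i\zeta_i)$. By (7), (8) and $\nu_k\le\Theta$,
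$$\|h_{>k}\|\le\|(I-\Pi)h\|+\|(\Pi h)_{>k}\|\le C\Delta+C\frac\Delta\Theta\big(\|h_{>k}\|+\Theta+\Delta\big).$$
Either $\Delta>\Theta/(2C)$, or rearranging gives $\|h_{>k}\|\lesssim\Delta$ and hence $B_k\lesssim\Delta$. The event of Lemma C.1 does not depend on $(d,k,\delta)$, so the bound is simultaneous. ∎

### C.4 Proof of Corollary 5.2

Fix $(d,\delta)$ and define $\Delta$ as above. Let $k$ be the first index in $[d,N]$ with $B_k\le\nu_k$, or $k=N$ if there is none. Since $B_N=\|g\|\le\Delta$, we have $B_k\le\nu_k+\Delta$.

If $k=d$, then $\nu_k\lesssim\Delta$ by (2). If $k>d$, then $B_{k-1}>\nu_{k-1}$, so (2) at index $k-1$ gives $\Delta\gtrsim\nu_{k-1}\gtrsim\nu_k$. In both cases, (3) gives $\|\hat h_{k,0}-h_0\|\lesssim\Delta$. ∎

### C.5 Proof of Theorem 5.3

Here $g=0$ and $h=G_X^{1/2}v_k$, so $\|h\|\asymp1$.

**(a)** By (E1), $\|\hat Th\|=\|G_Z^{-1/2}Sv_k\|\lesssim\lambda_k$. Hence $\|h_{\le m}\|\le\|\hat Th\|/\hat\lambda_m\lesssim(m/k)^p$. For a large constant $K$ and $m=\lfloor k/K\rfloor$, it follows that $B_m\gtrsim1$.

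For $d\le m$, apply (2) at index $m$. For $m<d\le k$, use the term $V_d$ in (2). This proves the claim up to the additive term $1/n$. By Assumption 3, the claimed bound is $\gtrsim k^{2p+1}/n$, so that term is absorbed when $k\ge k_0$.

**(b)** Define the centered vectors
$$\xi=\hat{\mathbb E}[(Y-\lambda_ku_k^\top f)f],\qquad \gamma=\hat{\mathbb E}[(u_k^\top f-\lambda_kv_k^\top e)e].$$
Substituting $\hat{\mathbb E}[Yf]=\lambda_kG_Zu_k+\xi$ and $S^\top u_k=\lambda_kG_Xv_k+\gamma$ gives
$$\hat T^\top\hat r=\lambda_k^2h+\lambda_kG_X^{-1/2}\gamma+\hat T^\top\tilde\xi,\qquad\tilde\xi=G_Z^{-1/2}\xi. \tag{9}$$

Since $\lambda_k^2L\lesssim1$, the covariance of $\xi$ is $\lesssim I/n$. Also $\mathbb E\|\gamma\|^2\lesssim k/n$. By Markov's inequality, with the required probability,
$$\|\xi\|_{(d)}\lesssim\nu_d,\qquad\|\gamma\|\lesssim\sqrt{k/n},\qquad\|P\zeta'\|\lesssim\sqrt{d/n}.$$

Next, $(I-\Pi)\hat T^\top P=0$ and $\|(I-P)[\hat T\mid\delta\hat r]\|\le\hat\lambda_d$. Therefore
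$$\|(I-\Pi)\hat T^\top\hat T\|\le\hat\lambda_d^2,\qquad\|(I-\Pi)\hat T^\top\hat r\|\le\hat\lambda_d^2/\delta .$$
Apply $I-\Pi$ to (9), write $\tilde\xi=\hat T\hat T^\dagger\tilde\xi_{\le d}+\tilde\xi_{>d}$, and use Lemma C.2. This gives
$$\lambda_k^2\|(I-\Pi)h\|\lesssim\lambda_d^2/\delta+\lambda_k\sqrt{k/n}+\lambda_d^2\nu_d\lesssim\lambda_d\sqrt{d/n}.$$
We also have $\|(I-\Pi)h\|\lesssim1$.

As $\hat T$ is square, Lemma C.3 applies with $c\ge\hat\lambda_N\asymp\lambda_k$. Its noise term is $\lesssim\sqrt{d/n}/\lambda_k$. This is at most $\lambda_d\sqrt{d/n}/\lambda_k^2$, and it is $\lesssim1$ by Assumption 3. ∎

## D. Proofs for the Examples

### D.1 Proof of Proposition 6.1

As in Section C.5, $B_m\gtrsim\theta$ for some $m\asymp k$. Inequality (2) gives the lower bound through its minimum when $d\le m$, and through $V_d$ when $d>m$. The term $\sigma^2/n$ is absorbed for $k\ge k_0$.

As $n\to\infty$, the $k$-th singular pair $(\hat u_k,\hat v_k)$ of $\hat T$ converges in probability to $(u_k,v_k)$, up to sign. Thus
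$$\hat r=\theta\lambda_k(\pm\hat u_k+o_P(1))+\zeta .$$
Here $\theta\lambda_k=\nu\sqrt{C_1k}$ and $\|\zeta\|\lesssim\nu\sqrt k$. For large $C_1$, the largest $|\hat r_i|$ is therefore at $i=k$.

Apply Lemma C.3 with $P=\hat u_k\hat u_k^\top$. We have $\|(I-\Pi)h\|=o_P(\theta)=o_P(\nu)$, and $\|P\zeta'\|\lesssim\nu$ by Markov's inequality. The squared error is thus $\lesssim\nu^2/\lambda_k^2=V_k/k$. ∎

### D.2 Proof of Proposition 6.2

Here $v_k$ is the $k$-th coordinate vector. Write $(X,Y)=\Gamma^\top Z+\text{noise}$, with noise covariance $\Omega$. Let $\hat\Gamma$ be the first-sample least squares estimate of $\Gamma$.

Given the instruments, $\hat\Gamma-\Gamma$ is Gaussian with covariance $(nG_Z)^{-1}\otimes\Omega$. For a Wishart matrix with $L=n/2$, $\operatorname{Tr}(nG_Z)^{-1}\to1$ and $\|G_Z^{-1}\|=O_P(1)$. Hence, in probability,
$$\hat\Gamma^\top\Gamma\to\Gamma^\top\Gamma,\qquad \hat\Gamma^\top\hat\Gamma\to\Gamma^\top\Gamma+\Omega=\operatorname{Cov}\big((X,Y)\big).$$
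The matrix $D=\hat\Gamma^\top G_Z\hat\Gamma$ has mean $\Gamma^\top\Gamma+\Omega/2$, and its entries have variance $\lesssim1/n$. In particular,
$$\mathbb ED_{XX}=\tfrac12(I+\Lambda^2),\qquad\mathbb ED_{XY}=\tfrac12(1+\lambda_k^2)v_k .$$

*SpecIV.* The treatment features are the leading eigenvectors of $G_X^{-1}D_{XX}$. For $d<k$ they are asymptotically orthogonal to $v_k$, so the error is at least $1-o_P(1)$.

For $d=k$, the instrument features are $\hat\Gamma_X^\top Z$. Their covariance tends to $I$, and their cross-covariance with $X$ tends to $\Lambda^2$. So $\sqrt n$ times the coefficient error converges in law to $\mathcal N(0,\Lambda^{-4})$. The coordinates $i\ge k/2$ give the lower bound.

*AugSpecIV.* With $d=1$ and $\delta\to\infty$, the features converge, up to scale, to $\psi=\hat\Gamma_Y^\top Z$ and $\varphi=b^\top X$, where
$$b=\frac{2}{1+\lambda_k^2}\,G_X^{-1}D_{XY}.$$
The estimator converges with them, so it suffices to bound the error of the limit.

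The vector $G_X(b-v_k)$ is centered, and its entries have variance $\lesssim1/n$. Hence $\|b-v_k\|\lesssim\sqrt{k/n}$ with the required probability. The fitted coefficient $\hat c$ of $\varphi$ satisfies
$$\hat c-1=\frac{\hat{\mathbb E}'[\psi U]-(b-v_k)^\top\hat{\mathbb E}'[\psi X]}{b^\top\hat{\mathbb E}'[\psi X]}.$$
Since $\|\psi\|^2\to2$ and $\hat{\mathbb E}'[\psi X]\to\lambda_k^2v_k$, the squared error is $\lesssim(\lambda_k^{-4}+k)/n\lesssim1/(n\lambda_k^4)$. ∎
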